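\documentclass[10pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\rx}{\mathsf{x}}
\newcommand{\ry}{\mathsf{y}}
\newcommand{\rz}{\mathsf{z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pf}{{\em Proof: }}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{A short proof of the streaming Slepian-Wolf theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two correlated sources, iid in time on finite alphabets, are encoded
separately and causally at rates strictly inside the Slepian-Wolf
region. Chang, Draper and Sahai showed that under sequential random
binning the error probability decays exponentially with the decoding
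delay, and that their exponents for maximum likelihood (ML) decoding
can also be achieved universally. This paper gives a short,
self-contained proof of that result, with the same individual and
joint exponents. The new ingredient is a universal decoder that cuts
the past into segments of lengths $1,3,5,\ldots$, counted back from the
present, and selects the candidate with the fewest rearrangements
within segments. A counting argument reduces this decoder to the ML
decoder, so one error analysis serves both. The equality of the two
formulas for the exponents follows from one identity and the
intermediate value theorem.
\end{abstract}

\section{Introduction}

In block Slepian-Wolf coding \cite{SW}, a decoder that does not know
the source statistics needs only a small change: it ranks the
candidates by empirical entropy instead of likelihood, and keeps the
same random coding exponent \cite{CK}. The price is a factor equal to
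the number of types, which is polynomial in the block length.

Streaming is less forgiving. Symbols reach the encoders one at a time,
and at time $n$ the decoder must be reliable about all symbols that are
at least $\Delta$ steps old. The error probability should be
exponentially small in $\Delta$ {\em uniformly in $n$}, so a factor
polynomial in $n$ cannot be tolerated. Chang, Draper and Sahai
\cite{CDS} overcame this with a new kind of decoder. It computes
$(n+1)^2$ weighted suffix entropies for each candidate, compares
candidates in pairs, and turns the outcomes into two scores, one for
each source. It is natural to ask:
\begin{quotation}
Can a universal streaming decoder simply minimize one number, and
inherit its error analysis from maximum likelihood?
\end{quotation}

We show that it can, and obtain a short proof of the main result of
\cite{CDS} (Theorems 6--8 there) under the same hypotheses: iid pairs on
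finite alphabets, rates strictly inside the Slepian-Wolf region, and
common randomness. The idea is to take types over segments that grow
longer as they recede into the past. The last $t$ symbols then occupy
about $\sqrt t$ segments, each of length at most about $2\sqrt t$. When
two candidates differ only in those symbols, the older segments cancel
from the comparison, as a common prefix cancels from a likelihood
ratio. Counting types in the remaining segments, and rounding to
segment boundaries, each cost $\exp\{o(t)\}$, whatever the value of $n$.

Each of the three long parts of the proof in \cite{CDS} is replaced.
\begin{itemize}
\item The scoring decoder and its method-of-types error analysis give
  way to one counting inequality (Lemma~\ref{lem.UN}). It needs no
  estimate of the size or probability of a type class.
\item The summation of error events, done there in two cases with up to
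  three regions, becomes an average of two lower bounds on one
  exponent (inequality~(\ref{eq.average})).
\item The equality of the ML and universal exponents, proved there with
  KKT conditions and eleven technical lemmas, follows from one identity
  (Lemma~\ref{lem.tilt}). No derivative or minimax theorem is used.
\end{itemize}
The only fact we import from information theory is that divergence is
nonnegative.

\subsection{Earlier work}

The model, the encoders, the exponents, and the classification of
errors by two divergence times are due to \cite{CDS}; see also
\cite{Chang}. Our detailed comparisons are with the arXiv text
\cite{CDS}. Zhou, Tan and Motani \cite{ZTM} report that the journal
version \cite{DCS} also decodes by weighted suffix entropies, and they
adapt that decoder to moderate deviations.

The ML estimate in Lemma~\ref{lem.ML} is Gallager's argument
\cite{Gallager}, which \cite{CDS} also uses. We write it as a bound on
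a moment of a rank, in the manner of Ar{\i}kan \cite{Arikan}. Proving
universality by comparing numbers of competitors goes back to Ziv
\cite{Ziv} and to Feder and Lapidoth \cite{FL}; see \cite{EF} for a
recent treatment. The closest antecedent of Lemma~\ref{lem.UN} is
Merhav's block decoder \cite{Merhav}, which ranks a candidate by the
weight of the class of sequences tied with it. Sums of empirical
entropies over a few segments appear in asynchronous block Slepian-Wolf
coding \cite{MerhavAsync}. These results measure their overhead against
the whole block length. What is added here is the backward
segmentation, which makes the overhead depend only on the age of the
error. The variational formula in Lemma~\ref{lem.tilt} is classical
(cf.~\cite{CK}), and its minimizers are the tilted distributions used
in \cite{CDS}.

\subsection{Outline}

Section~\ref{sec.notation} fixes notation. Section~\ref{sec.main}
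defines the code and states the theorems. Section~\ref{sec.proof} bounds
the error probability of both decoders, and Section~\ref{sec.future}
lists questions not addressed here. The appendix, which uses nothing
from Section~\ref{sec.proof}, shows that the exponents are equal and
positive.

\section{Notation}\label{sec.notation}

The alphabets $\mathcal X$ and $\mathcal Y$ are finite, and $z=(x,y)$
denotes a letter of $\cZ=\mathcal X\times\mathcal Y$. Random variables
are set in sans-serif. The source letters $\rz_i=(\rx_i,\ry_i)$ are iid
with distribution $p$, which may have zeros. We write
$z^n=(z_1,\ldots,z_n)$, empty if $n\le0$, and $p(z^n)=\prod_i p(z_i)$.
The restriction of $z^n$ to a set of times $I$ is $z_I$. The type of a
word $w$ records how often each letter occurs in it, and $M(w)$ is the
number of distinct rearrangements of $w$.

Both $\log$ and $\exp$ are to base $2$. Entropies under a distribution
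$q$ are written $H_q$, divergence is $D(q\|p)$,
$|u|^+=\max\{u,0\}$, and $0\cdot\infty=0$. For a map $f$ on $\cZ$ and
$\rho\in[0,1]$, put
\begin{equation}\label{eq.psi}
S_{f,\rho}(v)=\sum_{z:\,f(z)=v}p(z)^{\frac1{1+\rho}},\qquad
\psi_f(\rho)=\log\sum_v S_{f,\rho}(v)^{1+\rho}.
\end{equation}
If $f$ is the identity, then $\psi_f(\rho)=0$.

\section{Main Results}\label{sec.main}

Throughout, the rates satisfy
\begin{equation}\label{eq.region}
R_x>H_p(\rx|\ry),\qquad R_y>H_p(\ry|\rx),\qquad R_x+R_y>H_p(\rx,\ry).
\end{equation}

\subsection{Sequential random binning and the two decoders}

The encoders are those of \cite{CDS}, with rounding to allow any real
rates.

\begin{defn}\label{def.enc}
Every word $x^j$, $j\ge1$, carries a label of
$\lfloor jR_x\rfloor-\lfloor(j-1)R_x\rfloor$ bits, and every word $y^j$
a label of $\lfloor jR_y\rfloor-\lfloor(j-1)R_y\rfloor$ bits. All label
bits are fair, mutually independent, independent of the source, and
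known to the decoder. At time $j$ the two encoders send the labels of
$\rx^j$ and $\ry^j$. The {\em bin} $\cB(z^n)$ is the set of sequences in
$\cZ^n$ that produce the same two bit streams as $z^n$ through time $n$.
\end{defn}

Let $\cS_n$ consist of $n$ and the squares $0,1,4,9,\ldots$ smaller than
$n$. Each pair of consecutive elements $s'<s$ of $\cS_n$ defines a
{\em segment} $\{n-s+1,\ldots,n-s'\}$. The segments partition
$\{1,\ldots,n\}$. Read backward from time $n$, they have lengths
$1,3,5,\ldots$, except that the oldest may be cut short. Define
\begin{equation}\label{eq.metric}
U(z^n)=\prod_{\text{segments }I}M(z_I).
\end{equation}

\begin{defn}\label{def.dec}
At time $n$ the {\em ML decoder} outputs a member of $\cB(\rz^n)$ that
maximizes $p$. The {\em universal decoder} outputs a member that
minimizes $U$. Ties are broken arbitrarily. The output is denoted
$\hat\rz^n=(\hat\rx^n,\hat\ry^n)$, and $\hat\rz^{n-\Delta}$ is its prefix
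of length $n-\Delta$.
\end{defn}

Neither decoder depends on the delay $\Delta$. The encoders and the
universal decoder do not depend on $p$.

\subsection{Streaming Slepian-Wolf exponents}

We suppress the rates in the notation. The three Gallager functions are
\begin{equation}\label{eq.gallager}
\begin{aligned}
E_{x|y}(\rho)&=\rho R_x-\log\sum_y\Big[\sum_x
   p(x,y)^{\frac1{1+\rho}}\Big]^{1+\rho},\\
E_{y|x}(\rho)&=\rho R_y-\log\sum_x\Big[\sum_y
   p(x,y)^{\frac1{1+\rho}}\Big]^{1+\rho},\\
E_{xy}(\rho)&=\rho(R_x+R_y)-\log\Big[\sum_{x,y}
   p(x,y)^{\frac1{1+\rho}}\Big]^{1+\rho}.
\end{aligned}
\end{equation}
The logarithms here equal $\psi_f(\rho)$ for $f(x,y)=y$, for $f(x,y)=x$,
and for constant $f$, respectively. For $\gamma\in[0,1]$ let
\begin{align*}
E_x^{ML}(\gamma)&=\max_{\rho\in[0,1]}
 \big[\gamma E_{x|y}(\rho)+(1-\gamma)E_{xy}(\rho)\big],\\
E_x^{UN}(\gamma)&=\inf_{q,o}\Big\{\gamma D(q\|p)+(1-\gamma)D(o\|p)\\
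&\qquad\qquad+\big|\gamma[R_x-H_q(\rx|\ry)]
 +(1-\gamma)[R_x+R_y-H_o(\rx,\ry)]\big|^+\Big\},
\end{align*}
where $q$ and $o$ range over distributions on $\cZ$. Define $E_y^{ML}$
and $E_y^{UN}$ by exchanging the roles of $x$ and $y$. Finally, with
$\bullet$ standing for $ML$ or $UN$, let\footnote{In \cite{CDS} all
  infima include $\gamma=1$. The fractions are $+\infty$ there, since
  their numerators are positive by Theorem~\ref{thm.equal}.}
\begin{equation}\label{eq.exponents}
\begin{aligned}
E^\bullet_{SW,x}&=\min\Big\{\inf_{\gamma\in[0,1]}E_x^\bullet(\gamma),\
  \inf_{\gamma\in[0,1)}\frac{E_y^\bullet(\gamma)}{1-\gamma}\Big\},\\
E^\bullet_{SW,y}&=\min\Big\{
  \inf_{\gamma\in[0,1)}\frac{E_x^\bullet(\gamma)}{1-\gamma},\
  \inf_{\gamma\in[0,1]}E_y^\bullet(\gamma)\Big\},\\
E^\bullet_{SW,xy}&=\min\Big\{\inf_{\gamma\in[0,1]}E_x^\bullet(\gamma),\
  \inf_{\gamma\in[0,1]}E_y^\bullet(\gamma)\Big\}.
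\end{aligned}
\end{equation}

The next three theorems are Theorems 6, 7 and 8 of \cite{CDS}, with the
code made explicit. Probabilities are over the source and the labels.

\begin{thm}\label{thm.ML}
Assume (\ref{eq.region}). With the encoders of Definition~\ref{def.enc}
and the ML decoder, each of the following bounds holds for all
$n,\Delta\ge0$, with a finite constant $K$ that depends only on $E$, the
source and the rates.

(i) If $E<E^{ML}_{SW,x}$, then
$\Pr[\hat\rx^{n-\Delta}\ne\rx^{n-\Delta}]\le K\exp\{-\Delta E\}$.

(ii) If $E<E^{ML}_{SW,y}$, then
$\Pr[\hat\ry^{n-\Delta}\ne\ry^{n-\Delta}]\le K\exp\{-\Delta E\}$.

(iii) If $E<E^{ML}_{SW,xy}$, then
$\Pr[\hat\rz^{n-\Delta}\ne\rz^{n-\Delta}]\le K\exp\{-\Delta E\}$.
\end{thm}

\begin{thm}\label{thm.UN}
Assume (\ref{eq.region}). With the same encoders and the universal
decoder, (i)--(iii) hold with $E^{UN}_{SW,x}$, $E^{UN}_{SW,y}$ and
$E^{UN}_{SW,xy}$ in place of the ML exponents.
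\end{thm}

\begin{thm}\label{thm.equal}
Assume (\ref{eq.region}). There is a $c>0$ such that for all
$\gamma\in[0,1]$,
\[
E_x^{ML}(\gamma)=E_x^{UN}(\gamma)\ge c,\qquad
E_y^{ML}(\gamma)=E_y^{UN}(\gamma)\ge c.
\]
Hence each exponent in (\ref{eq.exponents}) is positive and is the same
for $ML$ and $UN$.
\end{thm}

{\em Remark:} Theorem~\ref{thm.equal} is proved in the appendix. It lets
us drop the superscripts $ML$ and $UN$ from the exponents in
Section~\ref{sec.proof}, and work with the ML formulas for both
decoders.

{\em Remark:} Theorem 7 of \cite{CDS} asserts that a universal decoder
with these exponents exists. Ours differs from the one constructed
there. For an error of age $t$, our bound carries a factor
$\exp\{O(\sqrt t\log t)\}$ where theirs carries a polynomial in $t$. This
affects only the unspecified constant $K$.

\section{Streaming Slepian-Wolf coding via counting rivals}
\label{sec.proof}

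This section proves Theorems~\ref{thm.ML} and~\ref{thm.UN} together. Fix
$n\ge1$. For $a,b\in\cS_n$, not both zero, write $t=\max\{a,b\}$ and
\[
\cC_{a,b}(z^n)=\{\tilde z^n\in\cZ^n:\ \tilde x^{n-a}=x^{n-a},\
\tilde y^{n-b}=y^{n-b}\}.
\]
Let $f_i$ be the map on $\cZ$ that keeps the coordinate $x$ if and only
if $i\le n-a$, and keeps the coordinate $y$ if and only if $i\le n-b$. A
map that keeps neither is constant. Then
\begin{equation}\label{eq.product}
\cC_{a,b}(z^n)=\{\tilde z^n:\ f_i(\tilde z_i)=f_i(z_i)
\text{ for all }i\}.
\end{equation}
Since $a,b\in\cS_n$, the map $f_i$ does not change within a segment.

Call $\tilde z^n$ an {\em ML rival} of $z^n$ if
$p(\tilde z^n)\ge p(z^n)$, and a {\em universal rival} if
$U(\tilde z^n)\le U(z^n)$. Let $N_{ML}(z^n)$ and $N_{UN}(z^n)$ be the
numbers of rivals of each kind in $\cC_{a,b}(z^n)$, counting $z^n$
itself. We first bound $N_{ML}$, then compare $N_{UN}$ with it, and only
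then bring in the random labels.

\subsection{Maximum likelihood decoding}

Define
\[
F(a,b,\rho)=|a-b|^+E_{x|y}(\rho)+|b-a|^+E_{y|x}(\rho)
+\min\{a,b\}\,E_{xy}(\rho).
\]

\begin{lemma}\label{lem.ML}
For every $\rho\in[0,1]$,
\[
\Ex\big[\big(N_{ML}(\rz^n)\exp\{-aR_x-bR_y\}\big)^\rho\big]
\le\exp\{-F(a,b,\rho)\}.
\]
\end{lemma}

\pf If $p(z^n)>0$, then
\begin{equation}\label{eq.rank}
N_{ML}(z^n)\le\sum_{\tilde z^n\in\cC_{a,b}(z^n)}
\Big[\frac{p(\tilde z^n)}{p(z^n)}\Big]^{\frac1{1+\rho}}
=\prod_{i=1}^n\frac{S_{f_i,\rho}(f_i(z_i))}{p(z_i)^{1/(1+\rho)}}.
\end{equation}
Hence
\begin{equation}\label{eq.moment}
\Ex[N_{ML}(\rz^n)^\rho]\le\prod_{i=1}^n\ \sum_{z:\,p(z)>0}
p(z)^{\frac1{1+\rho}}S_{f_i,\rho}(f_i(z))^\rho
=\exp\Big\{\sum_{i=1}^n\psi_{f_i}(\rho)\Big\}.
\end{equation}
In (\ref{eq.rank}) each rival contributes at least $1$ to the sum, and
the sum factors by (\ref{eq.product}). In (\ref{eq.moment}) we use
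independence over time, and then group the letters $z$ by the value of
$f_i(z)$.

The map $f_i$ keeps only $y$ at $|a-b|^+$ times, only $x$ at $|b-a|^+$
times, and nothing at $\min\{a,b\}$ times. At all other times it is the
identity and $\psi_{f_i}=0$. The rates split in the same way:
\[
aR_x+bR_y=|a-b|^+R_x+|b-a|^+R_y+\min\{a,b\}(R_x+R_y).
\]
So $\rho(aR_x+bR_y)-\sum_i\psi_{f_i}(\rho)=F(a,b,\rho)$ by
(\ref{eq.gallager}). \done

\subsection{Universal decoding}

The next lemma is all that we need to know about the metric $U$.

\begin{lemma}\label{lem.UN}
For every $z^n$ we have $N_{UN}(z^n)\le L_t\,N_{ML}(z^n)$, where
$L_t=(t+1)^{|\cZ|\lceil\sqrt t\rceil}$.
\end{lemma}

\pf Partition $\cC=\cC_{a,b}(z^n)$ into {\em cells}, putting two
sequences in the same cell when they have the same type on every
segment. Members of $\cC$ can differ only in the last $t$ positions.
These form $\lceil\sqrt t\rceil$ segments, each with at most
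$(t+1)^{|\cZ|}$ possible types. So there are at most $L_t$ cells.

We compute the size of the cell of any $\tilde z^n\in\cC$. On a segment
$I$, let $f$ be the common value of the maps $f_i$, applied letter by
letter, and let $v_I=f(z_I)=f(\tilde z_I)$. Then $f$ sends the
$M(\tilde z_I)$ rearrangements of $\tilde z_I$ onto the $M(v_I)$
rearrangements of $v_I$. Each of the latter has the same number of
preimages, because $f$ commutes with permutations of the positions.
Thus exactly $M(\tilde z_I)/M(v_I)$ rearrangements of $\tilde z_I$ are
sent to $v_I$, as (\ref{eq.product}) requires. Multiplying over the
segments gives
\[
|\text{cell of }\tilde z^n|=\frac{U(\tilde z^n)}{\prod_I M(v_I)}.
\]

The denominator is the same for all $\tilde z^n\in\cC$. So every
universal rival in $\cC$ lies in a cell no larger than that of $z^n$,
and $N_{UN}(z^n)\le L_t\,|\text{cell of }z^n|$. Every member of the cell
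of $z^n$ has probability $p(z^n)$, and is therefore an ML rival. \done

\subsection{Error events and their sum}

The {\em depth} of $\tilde z^n$ relative to $z^n$ is the pair $(a,b)$,
where $a$ is the least element of $\cS_n$ with
$\tilde x^{n-a}=x^{n-a}$, and $b$ is the least with
$\tilde y^{n-b}=y^{n-b}$. Both exist because $n\in\cS_n$. Let $p_n(a,b)$
be the probability that $\hat\rz^n$ has depth $(a,b)$ relative to
$\rz^n$. Put
\[
F(a,b)=\max_{\rho\in[0,1]}F(a,b,\rho),\qquad
\kappa_t=L_t\exp\{2\sqrt t\,(R_x+R_y)+2\}.
\]
Note that $\kappa_t$ does not depend on $n$, and $\log\kappa_t=o(t)$.

\begin{lemma}\label{lem.event}
For either decoder and $(a,b)\ne(0,0)$,
$\;p_n(a,b)\le\kappa_t\exp\{-F(a,b)\}$.
\end{lemma}

\pf Fix $z^n$ and a sequence $\tilde z^n$ of depth $(a,b)$. If $a>0$,
the element of $\cS_n$ preceding $a$ is
$a'=(\lceil\sqrt a\rceil-1)^2\ge a-2\sqrt t$, and
$\tilde x^{n-a'}\ne x^{n-a'}$. At each of the last $a'$ times $j$, the
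words $\tilde x^j$ and $x^j$ are therefore distinct and have independent
labels. Those times account for
$\lfloor nR_x\rfloor-\lfloor(n-a')R_x\rfloor\ge a'R_x-1$ bits. So the two
$x$-streams agree with probability at most
$\exp\{-(a-2\sqrt t)R_x+1\}$. This bound holds trivially when $a=0$. The
same reasoning applies to $y$, whose labels are independent of those of
$x$. Therefore
\begin{equation}\label{eq.collision}
\Pr[\tilde z^n\in\cB(z^n)]\le\frac{\kappa_t}{L_t}\exp\{-aR_x-bR_y\}.
\end{equation}

The true sequence lies in its own bin, so the output of either decoder
is a rival, of the corresponding kind, in that bin. For any
$\rho\in[0,1]$ it follows that
\begin{align}
p_n(a,b)&\le\Ex\big[\min\big\{1,\
  \kappa_tN_{ML}(\rz^n)\exp\{-aR_x-bR_y\}\big\}\big]\label{eq.union}\\
&\le\kappa_t\exp\{-F(a,b,\rho)\}.\label{eq.rho}
\end{align}
In (\ref{eq.union}) we condition on the source, and apply the union
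bound and (\ref{eq.collision}) to the rivals of depth $(a,b)$. They lie
in $\cC_{a,b}(\rz^n)$, so there are at most $L_tN_{ML}(\rz^n)$ of them:
trivially for the ML decoder, and by Lemma~\ref{lem.UN} for the
universal one. In (\ref{eq.rho}) we use $\min\{1,u\}\le u^\rho$,
$\kappa_t^\rho\le\kappa_t$, and Lemma~\ref{lem.ML}. Now choose the best
$\rho$. \done

{\em Proof of Theorems~\ref{thm.ML} and~\ref{thm.UN}:} By the definition
of $F$,
\[
F(a,b)=\begin{cases}a\,E_x(1-b/a)&\text{if }a\ge b,\\
b\,E_y(1-a/b)&\text{if }b\ge a.\end{cases}
\]
If $b\ge a>0$, then $\gamma=1-a/b$ lies in $[0,1)$ and
$bE_y(\gamma)=aE_y(\gamma)/(1-\gamma)$. The case $a\ge b>0$ is
symmetric. Comparing with (\ref{eq.exponents}), and noting that
$F\ge0$, we get for all $(a,b)\ne(0,0)$
\begin{equation}\label{eq.three}
F(a,b)\ge aE_{SW,x},\qquad F(a,b)\ge bE_{SW,y},\qquad
F(a,b)\ge tE_{SW,xy}.
\end{equation}

Consider any one of the error events (i), (ii), (iii), and let $E^*$ be
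its exponent, which is positive and finite. The event forces the depth
of the output to satisfy $a>\Delta$, $b>\Delta$ or $t>\Delta$,
respectively. For each such depth, the corresponding inequality of
(\ref{eq.three}) gives $F(a,b)\ge\Delta E^*$. It suffices to treat
$E=(1-\epsilon)E^*$ with $0<\epsilon\le1$. Averaging
$F(a,b)\ge\Delta E^*$ and $F(a,b)\ge tE_{SW,xy}$ with weights
$1-\epsilon$ and $\epsilon$ yields
\begin{equation}\label{eq.average}
F(a,b)\ge\Delta E+\epsilon\,t\,E_{SW,xy}.
\end{equation}
At most $2t+1$ pairs $(a,b)$ have maximum $t$. By
Lemma~\ref{lem.event}, the error event therefore has probability at most
$K\exp\{-\Delta E\}$ under either decoder, where
\[
K=\sum_{t=1}^\infty(2t+1)\,\kappa_t\exp\{-\epsilon\,t\,E_{SW,xy}\}.
\]
This series involves neither $n$ nor $\Delta$. It converges because
$\log\kappa_t=o(t)$ and $E_{SW,xy}>0$. \done

{\em Remark:} Fix a time $i$ and take $\Delta=n-i$ in (iii), with $E>0$.
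The bounds are summable over $n$. By the Borel-Cantelli lemma, with
probability one each source letter is estimated wrongly only finitely
often.

\section{Future Directions}\label{sec.future}

\subsection{Smaller constants}

The segment lengths balance the cost of counting types against the cost
of rounding. The resulting constant $K$ is large. It would be
interesting to find an equally simple metric, with an equally short
analysis, for which $\kappa_t$ is polynomial in $t$.

\subsection{Upper bounds and complexity}

Like the theorems of \cite{CDS}, ours concern achievability only. They
do not say that the exponents are optimal, and they do not give an
efficient way to search the bin.

\appendix[Proof of Theorem~\ref{thm.equal}]

For a map $f$ on $\cZ$ and a distribution $q$, write $q(z|f)$ for the
conditional probability under $q$ of the letter $z$ given the value
$f(z)$. Let
\[
h_f(q)=H_q(\rz|f(\rz))=-\sum_{z:\,q(z)>0}q(z)\log q(z|f).
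\]
This is a continuous function of $q$. For the three maps named after
(\ref{eq.gallager}), it equals $H_q(\rx|\ry)$, $H_q(\ry|\rx)$ and
$H_q(\rx,\ry)$.

\begin{lemma}\label{lem.tilt}
For each $f$ there are distributions $r_\rho$, continuous in
$\rho\in[0,1]$ and with $r_0=p$, such that for every distribution $q$,
\[
D(q\|p)-\rho\,h_f(q)\ge-\psi_f(\rho),
\]
with equality when $q=r_\rho$.
\end{lemma}

\pf Abbreviate $S=S_{f,\rho}$ and $\psi=\psi_f(\rho)$. Let $r_\rho$
vanish off the support of $p$, and on the support let
\[
r_\rho(z)=p(z)^{\frac1{1+\rho}}\,S(f(z))^\rho\exp\{-\psi\}.
\]
By (\ref{eq.psi}) this sums to one. It is continuous in $\rho$, and
$r_0=p$. On the support we have $r_\rho(z|f)=p(z)^{1/(1+\rho)}/S(f(z))$,
and so
\[
p(z)=\exp\{\psi\}\;r_\rho(z)\;r_\rho(z|f)^\rho.
\]
If $q$ has mass off the support of $p$, then $D(q\|p)=\infty$ and there
is nothing to prove. Otherwise, substituting this expression for $p$
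gives
\[
D(q\|p)-\rho\,h_f(q)=-\psi+D(q\|r_\rho)
+\rho\sum_{z:\,q(z)>0}q(z)\log\frac{q(z|f)}{r_\rho(z|f)}.
\]
The last sum is a conditional divergence. Both divergences on the right
are nonnegative, and both vanish at $q=r_\rho$. \done

\subsection{Equality of the exponents}

Fix $\gamma$. Then $E_x^{UN}(\gamma)=\inf_{q,o}\{d(q,o)+|g(q,o)|^+\}$,
where
\begin{align*}
d(q,o)&=\gamma D(q\|p)+(1-\gamma)D(o\|p),\\
g(q,o)&=\gamma[R_x-H_q(\rx|\ry)]+(1-\gamma)[R_x+R_y-H_o(\rx,\ry)].
\end{align*}
Let $q_\rho$ and $o_\rho$ be the distributions of Lemma~\ref{lem.tilt}
for $f(x,y)=y$ and for constant $f$. That lemma gives
\begin{equation}\label{eq.dual}
d(q,o)+\rho\,g(q,o)\ge\gamma E_{x|y}(\rho)+(1-\gamma)E_{xy}(\rho),
\end{equation}
with equality at $(q_\rho,o_\rho)$. Since $|g|^+\ge\rho g$ for every
$\rho\in[0,1]$, we get $E_x^{UN}(\gamma)\ge E_x^{ML}(\gamma)$.

For the reverse inequality, the function $G(\rho)=g(q_\rho,o_\rho)$ is
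continuous, and $G(0)>0$ by (\ref{eq.region}). If $G$ has a zero in
$[0,1]$, let $\rho$ be one. If not, then $G(1)>0$ by the intermediate
value theorem, and we take $\rho=1$. Either way
$|G(\rho)|^+=\rho\,G(\rho)$. The equality case of (\ref{eq.dual}) now
gives
\[
E_x^{UN}(\gamma)\le d(q_\rho,o_\rho)+\rho\,G(\rho)
=\gamma E_{x|y}(\rho)+(1-\gamma)E_{xy}(\rho)\le E_x^{ML}(\gamma).
\]
Exchanging $x$ and $y$ proves $E_y^{UN}(\gamma)=E_y^{ML}(\gamma)$.

\subsection{Positivity}

By the equality case of Lemma~\ref{lem.tilt},
\[
E_{x|y}(\rho)=D(q_\rho\|p)+\rho\,[R_x-H_{q_\rho}(\rx|\ry)].
\]
As $\rho\to0$ the bracket tends to $R_x-H_p(\rx|\ry)>0$. So
$E_{x|y}(\rho)>0$ for all small $\rho>0$. The other two inequalities in
(\ref{eq.region}) give the same for $E_{y|x}$ and $E_{xy}$. Fix one
$\rho$ at which all three are positive, and let $c$ be the least of the
three values. Then $E_x^{ML}(\gamma)\ge c$ and $E_y^{ML}(\gamma)\ge c$
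for every $\gamma$. \done

\end{document}
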